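\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\DC}{D_{\mathcal C}}
\newcommand{\rhom}{\rho^{[m]}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Shapley-Folkman without separability: constructive duality gap bounds for nonconvex problems with linear constraints}
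\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubois-Taine and d'Aspremont showed that $K$ Frank-Wolfe iterations, followed by a Carath\'eodory reduction, solve a separable nonconvex problem with $m$ linear constraints up to an error $(m+1)\rho+O(1/\sqrt K)$, where $\rho$ is the largest nonconvexity of a block. We remove the separability hypothesis. For an arbitrary objective, let $\omega$ measure the largest interaction between the first $k$ blocks and the remaining ones. With the same oracle budget and constraint violation, we reach the error $m\rho+c\,\omega+O(1/\sqrt K)$, where $c$ does not depend on the number of blocks. In polynomial time we get $c=O(m\min\{m,\log (2mK)\})$. For fixed $m$ we get $c$ arbitrarily close to $2m$, which is optimal up to an additive $2$. The original theorem follows by taking $\omega=0$, and on separable problems with structured blocks the new bound can be smaller by an unbounded factor. We also determine the worst-case duality gap of every interaction hypergraph up to a logarithmic factor, and show that a class of graphs has a gap bounded independently of size exactly when its cutwidth is bounded.
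\end{abstract}

\section{Introduction}

This paper studies the problem
\begin{equation}\tag{P}\label{P}
\begin{aligned}
\text{minimize}\quad& f(x_1,\dots,x_n)\\
\text{subject to}\quad& Ax=\textstyle\sum_{i=1}^nA_ix_i\le b,\\
&x\in X=X_1\times\dots\times X_n,
\end{aligned}
\end{equation}
with blocks $x_i\in\R^{d_i}$ and $m\ge1$ linear constraints. Its optimal value is denoted by $p^*$.

\begin{assumption}\label{ass:1}
Each $X_i$ is compact and convex, $f:X\to\R$ is lower semicontinuous, and \eqref{P} is feasible.
\end{assumption}

The objective need not be convex or separable. We access it through its Fenchel conjugate, that is, by minimizing $f$ plus a linear function over $X$.

\subsection{Motivation}
Many costs are almost separable. Consecutive periods of a schedule are linked by switching costs, and neighbouring sites of a network by congestion or smoothness terms. The conjugate of such a cost is often computable by dynamic programming or by a minimum cut, so Lagrangian relaxation remains practical. The Shapley-Folkman theorem, however, says nothing useful about its accuracy. A chain of $n$ linked variables has to be treated as a single block, whose nonconvexity can be of order $n$. The same loss occurs inside separable problems, when each block is itself a long schedule.

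\subsection{Background}
Let $v^*$ be the dual optimal value of \eqref{P}, and suppose that $f(x)=\sum_if_i(x_i)$. Aubin and Ekeland \cite{AE} bounded $p^*-v^*$ in terms of $m$ and of the nonconvexities $\rho(f_i)$, independently of $n$. The main theorem of Dubois-Taine and d'Aspremont \cite[Theorem 3.2]{DA} makes this constructive. Given $v^*$, after $K$ evaluations of the conjugate of each $f_i$, their method returns $\bar x\in X$ with
\begin{equation}\label{eq:DA}
f(\bar x)\le v^*+\frac{2\DC}{\sqrt{K+1}}+(m+1)\max_i\rho(f_i),
\qquad
\norm{A\bar x-b}_+\le\frac{2\DC}{\sqrt{K+1}},
\end{equation}
where $\DC$ is a diameter recalled in Section~\ref{sec:dual}. Its second stage lets every block choose among the oracle answers independently of the others. This is where separability is used.

\subsection{Roadmap of the paper and contributions}
Section~\ref{sec:prelim} defines the nonconvexity $\rho_i$ of $f$ in block $i$ and the nonseparability $\omega(f)$. It shows that if a point is assembled from pieces of several oracle answers, then each switch from one answer to another costs at most $\omega(f)$.

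Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}. It proves \eqref{eq:DA} for every objective, with the nonconvexity term replaced by
\[
\rhom+c\,\omega .
\]
Here $\rhom$ is the sum of the $m$ largest $\rho_i$, and $\omega$ is a known bound on $\omega(f)$. The factor $c$ is $O(m\min\{m,\log(2mK)\})$ for a polynomial second stage. It is $2m+\eta$, for any $\eta>0$, for a second stage that is polynomial when $m$ is fixed. In particular
\[
p^*-v^*\le\rhom+2m\,\omega(f).
\]
Separable objectives have $\omega(f)=0$, so the theorem implies \eqref{eq:DA}. It also improves \eqref{eq:DA} on separable problems, because it can be applied to finer blocks. In the example of Remark~\ref{rem:sep}, with blocks of dimension $T$, the gap bound drops from $(m+1)T$ or more to $3m$.

Section~\ref{sec:graphs} extends the method to interactions described by an arbitrary hypergraph. Section~\ref{sec:lower} gives lower bounds. The gap can approach $m\rho+2(m-1)\omega$, so neither leading coefficient can be lowered. The hypergraph bound is always tight up to a factor $O(\log n)$, and it is tight up to a constant on binary trees and grids. Finally, a class of interaction graphs admits a gap bound independent of $n$ if and only if its cutwidth is bounded.

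We do not improve the number of oracle calls. We also do not know whether $c=O(m)$ can be reached in time polynomial in $m$.

\subsection{Related work}
In the separable case, Udell and Boyd \cite{UB} obtained the bound $\rhom$, and Bi and Tang \cite{BT} refined the measure of nonconvexity. Further bounds allow a perturbation of the constraints \cite{KCA} or assume smoothness \cite{DX}. The stochastic method of \cite{DPOSB} lowers the oracle complexity of \cite{DA} and does not need $v^*$. All these works assume a separable objective. Aggregative problems \cite{BLOPW} couple the blocks through their sum, which is a different structure from ours.

For sparse interactions, Cifuentes, Dey and Xu \cite{CDX} close the gap by strengthening the dual, whereas we keep the ordinary dual. One can also delete some interactions and apply the Shapley-Folkman theorem to the remaining components, as Le and Weber \cite{LW} do for graph limits. On a chain, this gives a bound that grows like $\sqrt n$.

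Our second stage builds on several known ideas. Patching Lagrangian solutions together is a standard technique for budgeted matchings \cite{BBGS,GZ,GRSZ}. The topological input is the theorem of Hobby and Rice \cite{HR}. Stromquist and Woodall \cite{SW} deduced from it that about $2m$ cuts realize any mixture of two alternatives. We round weights one binary digit at a time, following Lov\'asz, Spencer and Vesztergombi \cite{LSV}; see \cite{Er} for a recent use of this device with exchanges. Alternating between splitting intervals and eliminating linear dependencies is the necklace splitting algorithm of Alon and Graur \cite{AG}. Recursive separators are classical in graph layout \cite{BL}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$, $\norm v_+=\norm{\max(v,0)}$ and $\osc h=\sup h-\inf h$. The set of probability vectors of length $K$ is $\Delta_K$. A point $x\in X$ is split as $(x_{\le k},x_{>k})$. Running times count arithmetic operations on real numbers, comparisons and function evaluations. The symbol $\poly$ stands for a polynomial in $n$, $m$, $K$, $\sum_id_i$ and, where a tolerance $\eta$ appears, $\log(1/\eta)$. The symbol $C$ stands for absolute constants.

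The nonconvexity of a function $h$ on a convex set is the supremum $\rho(h)$ of $h(\sum_j\alpha_ju_j)-\sum_j\alpha_jh(u_j)$ over all finite convex combinations. We set
\[
\rho_i=\sup_{x\in X}\ \rho\big(f(x_1,\dots,x_{i-1},\,\cdot\,,x_{i+1},\dots,x_n)\big),
\qquad
\rhom=\max_{|I|\le m}\sum_{i\in I}\rho_i .
\]
The \emph{nonseparability} of $f$ is
\[
\omega(f)=\max_{1\le k<n}\ \inf_{G,H}\ \osc\big(x\mapsto f(x)-G(x_{\le k})-H(x_{>k})\big),
\]
with $\omega(f)=0$ if $n=1$. It depends on the order of the blocks, which we are free to choose. If $f=\sum_if_i$, then $\rho_i=\rho(f_i)$ and $\omega(f)=0$. The algorithms use $\omega(f)$ in the following form.

\begin{assumption}\label{ass:2}
We know a number $\omega\ge0$ and can evaluate functions $G_1,\dots,G_{n-1}$ such that
\begin{equation}\label{eq:G}
f(u,z)-f(u',z)\le G_k(u)-G_k(u')+\omega
\end{equation}
for all $k<n$, all $u,u'\in X_1\times\dots\times X_k$ and all $z\in X_{k+1}\times\dots\times X_n$.
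\end{assumption}

By definition, such functions exist for every $\omega>\omega(f)$. They are also easy to obtain. For a black-box $f$, fix any $x^0\in X$; then $G_k(u)=f(u,x^0_{>k})$ satisfies \eqref{eq:G} with $\omega=2\omega(f)$. In applications one usually has
\begin{equation}\label{eq:hyper}
f(x)=\sum_{i=1}^nf_i(x_i)+\sum_{e\in\HH}g_e(x_e),\qquad \osc g_e\le w_e,
\end{equation}
where $\HH$ is a hypergraph on $[n]$ and $x_e=(x_i)_{i\in e}$. Let $G_k$ be the sum of the terms that involve only $x_{\le k}$. Then \eqref{eq:G} holds when $\omega$ is the largest, over $k$, total weight of the hyperedges meeting both $[k]$ and its complement. The minimum of this quantity over all orders is the weighted \emph{cutwidth} of $\HH$. For a chain it is at most $\max_ew_e$, and for a separable objective it is zero.

\subsection{Dual and convex relaxation}\label{sec:dual}
Extend $f$ by $+\infty$ outside $X$. Under Assumption~\ref{ass:1}, its biconjugate has domain $X$ and satisfies $\epi f^{**}=\conv\epi f$ \cite[X.1.5.3]{HUL}. By the minimax theorem, the dual optimal value is
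\[
v^*=\min\{f^{**}(x)\mid Ax\le b\}.
\]
Let $x^*$ attain this minimum. It is a finite convex combination of points $y^j\in X$ with
\begin{equation}\label{eq:exact}
\textstyle\sum_j\theta_jf(y^j)=v^*,\qquad \sum_j\theta_jAy^j\le b .
\end{equation}
As in \cite{DA}, we assume that $v^*$ is known, and we let $\DC$ be the diameter of $\mathcal C=\{(f^{**}(x),Ax)\mid x\in X\}$. Given $(\alpha,g)\in\R_+\times\R^m_+$, the \emph{oracle} returns
\[
y\in\argmin_{x\in X}\ \alpha f(x)+g^\top Ax\qquad\text{with } f(y)=f^{**}(y).
\]
The last condition is automatic if $\alpha>0$. If $\alpha=0$, it holds for any minimizer that is an extreme point of $X$. For separable $f$, one oracle call is the work of one iteration in \cite{DA}.

\subsection{Linearizing the objective}
Fix $y^1,\dots,y^K\in X$. We call their indices \emph{labels}. A labeling $\sigma:[n]\to[K]$ defines the point $y^\sigma=(y_1^{\sigma(1)},\dots,y_n^{\sigma(n)})\in X$. Let $J(\sigma)$ be the number of indices $i<n$ with $\sigma(i)\ne\sigma(i+1)$. With $G_0=0$ and $G_n=f$, define
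\begin{equation}\label{eq:phi}
\varphi_{ij}=G_i(y^j_{\le i})-G_{i-1}(y^j_{\le i-1}),\qquad a_{ij}=A_iy_i^j .
\end{equation}
Then $\sum_i\varphi_{ij}=f(y^j)$ and $\sum_ia_{ij}=Ay^j$.

\begin{lem}\label{lem:lin}
Every labeling satisfies $f(y^\sigma)\le\sum_i\varphi_{i\sigma(i)}+\omega J(\sigma)$.
\end{lem}
\begin{proof}
Let $J=J(\sigma)$, and let $0=k_0<k_1<\dots<k_{J+1}=n$ be such that $\sigma$ is a constant $j_r$ on $(k_{r-1},k_r]$. Put $u^r=(y^{j_r}_{\le k_r},y^\sigma_{>k_r})$. Then $u^1=y^\sigma$ and $u^{J+1}=y^{j_{J+1}}$. For $r\le J$ we also have $u^{r+1}=(y^{j_{r+1}}_{\le k_r},y^\sigma_{>k_r})$, so \eqref{eq:G} gives
\[
f(u^r)-f(u^{r+1})\le G_{k_r}(y^{j_r}_{\le k_r})-G_{k_r}(y^{j_{r+1}}_{\le k_r})+\omega .
\]
Summing over $r$ and adding $f(u^{J+1})=G_n(y^{j_{J+1}})$ yields
\[
f(y^\sigma)\le\sum_{r=1}^{J+1}\Big(G_{k_r}(y^{j_r}_{\le k_r})-G_{k_{r-1}}(y^{j_r}_{\le k_{r-1}})\Big)+\omega J .
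\]
The $r$-th summand equals $\sum_{k_{r-1}<i\le k_r}\varphi_{ij_r}$.
\end{proof}

\subsection{Carath\'eodory}
For $U\subset[n]$, write $\varphi_{Uj}=\sum_{i\in U}\varphi_{ij}$ and $a_{Uj}=\sum_{i\in U}a_{ij}$. A \emph{plan} $\pi$ is a partition $\PP$ of $[n]$, together with weights $\theta_U\in\Delta_K$ for each part $U\in\PP$. We set
\[
a(\pi)=\sum_{U,j}\theta_{Uj}a_{Uj},\qquad \varphi(\pi)=\sum_{U,j}\theta_{Uj}\varphi_{Uj}.
\]
A part is \emph{mixed} if $|\supp\theta_U|\ge2$. The plan is \emph{trimmed} if $\sum_U(|\supp\theta_U|-1)\le m$, in which case it has at most $m$ mixed parts. \emph{Splitting} a part means dividing it into smaller parts that inherit its weights. This changes neither $a(\pi)$ nor $\varphi(\pi)$. The next lemma is the usual reduction to a basic solution.

\begin{lem}\label{lem:trim}
Any plan can be trimmed in polynomial time, keeping $\PP$ and $a(\pi)$, without increasing $\varphi(\pi)$ or enlarging any support.
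\end{lem}
\begin{proof}
Consider the perturbations of the weights that vanish outside the supports and sum to zero on each part. They form a space of dimension $\sum_U(|\supp\theta_U|-1)$. If this exceeds $m$, some nonzero perturbation leaves $a(\pi)$ unchanged. Choose its sign so that $\varphi(\pi)$ does not increase, follow it until a weight vanishes, and repeat.
\end{proof}

A plan defines a random labeling $\sigma$: each part $U$ independently draws one label from $\theta_U$ and gives it to all its blocks. Let $\bar x(\pi)=\E y^\sigma\in X$, and let $J(\pi)$ be the largest possible value of $J(\sigma)$. We call $\pi$ \emph{final} if it is trimmed and all its mixed parts are singletons.

\begin{lem}\label{lem:final}
If $\pi$ is final, then $A\bar x(\pi)=a(\pi)$ and
\[
f(\bar x(\pi))\le\E f(y^\sigma)+\rhom\le\varphi(\pi)+\omega J(\pi)+\rhom .
\]
\end{lem}
\begin{proof}
The identity follows from linearity. The blocks of $y^\sigma$ are independent, and at most $m$ of them are random. Replace these by their means, one at a time. Replacing block $i$ raises the expectation of $f$ by at most $\rho_i$, which proves the first inequality. The second is Lemma~\ref{lem:lin}.
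\end{proof}

\subsection{The Hobby-Rice theorem}

\begin{thm}[Hobby and Rice \cite{HR}]\label{thm:HR}
For every integrable $h:[0,T]\to\R^m$ there are points $0=t_0\le t_1\le\dots\le t_m\le t_{m+1}=T$ such that $\sum_{r=0}^m(-1)^r\int_{t_r}^{t_{r+1}}h=0$.
\end{thm}

Finding these points is PPA-hard when $m$ is part of the input \cite{FG}. We will use exhaustive search on small instances.

\begin{lem}\label{lem:search}
If $h$ is a step function with $M$ pieces, such points can be found in time $(C(1+M/m))^m$ times a polynomial in $m$ and $M$.
\end{lem}
\begin{proof}
There are at most $\binom{M+m}{m}\le(e(1+M/m))^m$ ordered ways of assigning $t_1,\dots,t_m$ to closed pieces. For each of them, the solutions form a polytope defined by $m$ equations and fewer than $3m$ inequalities. If it is nonempty, a vertex is found by trying the at most $8^m$ sets of tight inequalities.
\end{proof}

\section{Solving nonconvex nonseparable problems}\label{sec:main}

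\subsection{Obtaining primal points}
The first stage is the Frank-Wolfe method of \cite{DA}, run with uniform averaging. Let $z^*=(v^*,b)$ and $S_0=0$. For $k=0,\dots,K-1$, call the oracle at $u^k=\max(S_k,0)$, let $y^{k+1}$ be its answer, and set
\[
s^{k+1}=(f(y^{k+1}),Ay^{k+1}),\qquad S_{k+1}=S_k+s^{k+1}-z^* .
\]
The analysis is Blackwell's approachability argument \cite{Bl}.

\begin{lem}\label{lem:FW}
We have $\big\lVert\frac1K\sum_{k=1}^Ks^k-z^*\big\rVert_+\le\DC/\sqrt K$.
\end{lem}
\begin{proof}
Let $z^\circ=(v^*,Ax^*)\in\mathcal C$, so that $z^\circ\le z^*$. By \eqref{eq:exact}, $z^\circ$ is a convex combination of points $(f(y),Ay)$, hence $(u^k)^\top(s^{k+1}-z^\circ)\le0$. Moreover $s^{k+1}\in\mathcal C$ and $S_{k+1}\le u^k+s^{k+1}-z^\circ$. Therefore
\[
\norm{u^{k+1}}^2\le\norm{u^k+s^{k+1}-z^\circ}^2\le\norm{u^k}^2+\DC^2,
\]
and $\norm{S_K}_+\le\DC\sqrt K$.
\end{proof}

Take the plan with the single part $[n]$ and uniform weights, and trim it by Lemma~\ref{lem:trim}. The resulting plan $\pi_0$ satisfies
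\begin{equation}\label{eq:pi0}
\varphi(\pi_0)\le v^*+\DC/\sqrt K,\qquad\norm{a(\pi_0)-b}_+\le\DC/\sqrt K .
\end{equation}

\subsection{Trimming the solution}
It remains to turn $\pi_0$ into a final plan with few label changes. In this section all parts are intervals of $[n]$, so $J(\pi)\le|\PP|-1$. We track the quantity
\[
\Lambda(\pi)=\varphi(\pi)+\omega(|\PP|-1),
\]
starting from $\Lambda(\pi_0)=\varphi(\pi_0)$. We give two procedures that shrink the mixed parts.

\subsubsection{Splitting at medians}
Fix numbers $\tau_i\ge0$ and write $\tau(U)=\sum_{i\in U}\tau_i$.

\begin{lem}\label{lem:median}
For every $r\ge0$, polynomial work in each of $r$ rounds gives a trimmed plan $\pi$ with $a(\pi)=a(\pi_0)$ and $\Lambda(\pi)\le\varphi(\pi_0)+2mr\omega$, in which every mixed part $U$ is a singleton or satisfies $\tau(U)\le2^{-r}\tau([n])$.
\end{lem}
\begin{proof}
In one round, split each mixed part $U$ into a weighted median $\{i\}$ and the two intervals on either side of it. These intervals may be empty, and each has $\tau$-weight at most $\tau(U)/2$. Then apply Lemma~\ref{lem:trim}. A round adds at most $2m$ parts, and every mixed part after the round comes from a part that was mixed before it.
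\end{proof}

\subsubsection{Patching}
The second procedure shrinks the mixed parts by any factor $B$, at a price $O(m\omega)$ that does not depend on $B$.

Let $\pi$ be trimmed, and divide each mixed part $U$ into $B_U\le B$ consecutive intervals $Q_1,\dots,Q_{B_U}$, called \emph{cells}. We identify $Q_l$ with the real interval $[l-1,l)$. A \emph{coloring} of $U$ is a right-continuous step function $\chi:[0,B_U)\to[K]$. Let $J(\chi)$ be its number of jumps, and put
\[
a(\chi)=\sum_l\int_{l-1}^la_{Q_l\chi(t)}\,dt,\qquad
\varphi(\chi)=\sum_l\int_{l-1}^l\varphi_{Q_l\chi(t)}\,dt,\qquad
\Phi(\chi)=\varphi(\chi)+\omega J(\chi).
\]
A jump is \emph{fractional} if its position is not an integer. For a list of colorings, possibly of different parts, the quantities $a$, $\varphi$, $J$ and $\Phi$ denote sums over the list. The following lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:slide}
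In time polynomial in its size, a list of colorings can be replaced by a list of colorings of the same parts with the same $a$, no larger $\Phi$, and at most $m$ fractional jumps in total.
\end{lem}

The key point of the next lemma is that its price does not depend on the number of pairs.

\begin{lem}\label{lem:halve}
Let $(\chi_l,\chi_l')_{l\le L}$ be pairs of colorings, the two members of a pair coloring the same part. There are colorings $\psi_l$ of these parts such that
\[
\sum_la(\psi_l)=\frac12\sum_l\big(a(\chi_l)+a(\chi'_l)\big),\qquad
\sum_l\Phi(\psi_l)\le\frac12\sum_l\big(\Phi(\chi_l)+\Phi(\chi'_l)\big)+m\omega .
\]
\end{lem}
\begin{proof}
Place the $L$ domains end to end. On the $l$-th domain, let $h$ be the integrand of $a(\chi_l)$ minus that of $a(\chi'_l)$. Theorem~\ref{thm:HR} gives a right-continuous function $s$ with values $\pm1$, at most $m$ sign changes, and $\int sh=0$. Let $\psi_l^+$ follow $\chi_l$ where $s=1$ and $\chi'_l$ where $s=-1$, and let $\psi_l^-$ do the opposite.

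At every point, $\psi_l^+$ and $\psi^-_l$ take the same two labels as $\chi_l$ and $\chi'_l$. So the lists $\psi^+$ and $\psi^-$ together have the same $a$ and $\varphi$ as the original colorings. Since $a(\psi^+)-a(\psi^-)=\int sh=0$, each list carries half of $a$. Away from the sign changes, the two lists together have as many jumps as the original colorings, and each sign change adds at most two. Hence $\Phi(\psi^+)+\Phi(\psi^-)$ exceeds the original total by at most $2m\omega$. Take the list with the smaller $\Phi$.
\end{proof}

\begin{lem}\label{lem:patch}
Let $0<\eta\le1$. In time $(CB)^m\poly$ we can find one coloring $\chi_U$ of each mixed part $U$, with at most $m$ fractional jumps in total, such that
\[
\sum_Ua(\chi_U)=\sum_{U,j}\theta_{Uj}a_{Uj},\qquad
\sum_U\Phi(\chi_U)\le\sum_{U,j}\theta_{Uj}\varphi_{Uj}+(2m+\eta)\omega ,
\]
where $U$ ranges over the mixed parts.
\end{lem}
\begin{proof}
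Let $\kappa_U=|\supp\theta_U|$. Since $\pi$ is trimmed, $\sum_U\kappa_U\le2m$ and $\sum_U(\kappa_U+1)\le3m$. Let $q$ be the least integer with $2^q\ge4m^2B/\eta$.

\emph{Initialization.} For each $U$ we form a list of $2^q$ colorings. It contains $\lfloor2^q\theta_{Uj}\rfloor$ copies of the constant coloring $j$, for each $j$. If $R_U>0$ places remain, they are filled with copies of a coloring $\chi_U^0$ which, in every cell, gives to label $j$ an interval of length $(2^q\theta_{Uj}-\lfloor2^q\theta_{Uj}\rfloor)/R_U$. We have $R_U<\kappa_U$ and $J(\chi^0_U)\le\kappa_UB$. Summed over all lists, $a$ and $\varphi$ equal $2^q\sum_{U,j}\theta_{Uj}a_{Uj}$ and $2^q\sum_{U,j}\theta_{Uj}\varphi_{Uj}$, and
\[
J\le\sum_U\kappa_U^2B\le4m^2B\le\eta2^q .
\]

\emph{Halving.} Repeat the following step $q$ times. In each list, pair up the copies of each initial coloring as far as possible, and keep one member of each such pair. An even number of colorings are left unpaired in each list; pair them arbitrarily. Apply Lemma~\ref{lem:halve} once, to these last pairs from all lists together. Apply Lemma~\ref{lem:slide} to its output, and let the result replace those pairs.

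A step halves the length of every list and the total $a$. It turns the total $\Phi$ into at most $\Phi/2+m\omega$. After $q$ steps each list has one element, $a$ has the required value, and
\[
\Phi\le\sum_{U,j}\theta_{Uj}\varphi_{Uj}+\eta\omega+m\omega\Big(1+\frac12+\frac14+\cdots\Big).
\]
A last use of Lemma~\ref{lem:slide} leaves at most $m$ fractional jumps.

\emph{Running time.} The list of $U$ is stored as at most $\kappa_U+1$ initial colorings with multiplicities, plus $T_U$ colorings produced by the previous step. It sends at most $(\kappa_U+1+T_U)/2$ pairs to Lemma~\ref{lem:halve}, so $T_U\le\kappa_U+1$ by induction. A step therefore involves at most $3m$ pairs, whose domains have at most $3mB$ cells. These colorings have at most $2mB$ fractional jumps from the $\chi_U^0$ and at most $m$ from the previous step. So the function $h$ in Lemma~\ref{lem:halve} has at most $6mB$ pieces, and Lemma~\ref{lem:search} applies.
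\end{proof}

\begin{prop}\label{prop:round}
Let $0<\eta\le1$. In time $(CB)^m\poly$ we can find a trimmed plan $\pi'$ with $a(\pi')=a(\pi)$, whose mixed parts are cells, such that
\begin{equation}\label{eq:round}
\Lambda(\pi')\le\Lambda(\pi)+(3m+\eta)\omega .
\end{equation}
If all cells are singletons, then $\pi'$ is final and
\begin{equation}\label{eq:last}
\varphi(\pi')+\omega J(\pi')\le\Lambda(\pi)+(2m+\eta)\omega .
\end{equation}
\end{prop}
\begin{proof}
Keep the unmixed parts of $\pi$, and take the colorings $\chi_U$ of Lemma~\ref{lem:patch}. Each cell that contains a fractional jump becomes a part, in which the weight of a label is the length it occupies. The other cells of $U$ have a constant label, and each maximal run of consecutive such cells with the same label becomes an unmixed part. With $J=\sum_UJ(\chi_U)$, we get
\[
a(\pi')=a(\pi),\qquad \varphi(\pi')+\omega J\le\varphi(\pi)+(2m+\eta)\omega .
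\]
A cell with $r$ fractional jumps has at most $r+1$ labels, so $\pi'$ is trimmed. Every new boundary between parts is an integer jump or an end of a cell containing a fractional jump. There are thus at most $J+m$ new boundaries, which gives \eqref{eq:round}.

Now suppose that the cells are singletons. On $U$, any labeling drawn from $\pi'$ reads $\chi_U$ at one point of each cell, so it changes at most $J(\chi_U)$ times inside $U$. Hence $J(\pi')\le|\PP|-1+J$, which gives \eqref{eq:last}.
\end{proof}

\subsection{Final reconstruction}

\begin{thm}[Main result]\label{thm:main}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold and that $v^*$ is known. With $K\ge1$ oracle calls, one can deterministically construct $\bar x\in X$ such that
\[
f(\bar x)\le v^*+\frac{2\DC}{\sqrt{K+1}}+\rhom+c\,\omega,
\qquad
\norm{A\bar x-b}_+\le\frac{2\DC}{\sqrt{K+1}},
\]
for each of the following values of $c$:
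\begin{enumerate}
\item[(i)] $c=2m+\eta$, for any $0<\eta\le1$, in time $(Cn)^m\poly$;
\item[(ii)] $c=3m^2$, in polynomial time;
\item[(iii)] $c=2m\lceil\log_2(3m^2\sqrt K)\rceil$, in polynomial time.
\end{enumerate}
In cases (i) and (ii), $2\DC/\sqrt{K+1}$ can be replaced by $\DC/\sqrt K$.
\end{thm}
\begin{proof}
In each case we build a final plan $\pi$ with $\varphi(\pi)+\omega J(\pi)\le\varphi(\pi_0)+c\,\omega$, and we return $\bar x(\pi)$. In cases (i) and (ii) we will have $a(\pi)=a(\pi_0)$. The claim then follows from Lemma~\ref{lem:final} and \eqref{eq:pi0}, since $1/\sqrt K\le2/\sqrt{K+1}$.

(i) Apply Proposition~\ref{prop:round} to $\pi_0$ with singleton cells, and use \eqref{eq:last}.

(ii) Suppose first that $n<2^m$, and apply Lemma~\ref{lem:median} with $\tau_i=1$ and $r=m$. A mixed part that is not a singleton would have size less than one. So the plan is final, and the price is at most $2m^2\omega$.

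Suppose now that $n\ge2^m$. Let $B=\lceil n^{1/m}\rceil$, and apply Proposition~\ref{prop:round} $m$ times with $\eta=1$. Each time, divide every mixed part $U$ into at most $B$ cells of size at most $\lceil|U|/B\rceil$. The cells of the $r$-th application have size at most $\lceil n/B^r\rceil$, so those of the last one are singletons. By \eqref{eq:round} and \eqref{eq:last}, the price is at most
\[
\big((m-1)(3m+1)+2m+1\big)\omega=3m^2\omega .
\]
The time is polynomial because $(CB)^m\le(2C)^mn$ and $m\le\log_2n$.

(iii) Let $\tau_i=\max_{j,j'}\norm{a_{ij}-a_{ij'}}_1$, attained at labels $j_i,j'_i$. Fix a coordinate $\ell\in[m]$. Since $X$ is a product, $\sum_i|(a_{ij_i}-a_{ij'_i})_\ell|$ equals $(Ax-Ax')_\ell$ for some $x,x'\in X$, so it is at most $\DC$. Hence $\tau([n])\le m\DC$.

Apply Lemma~\ref{lem:median} with $r=\lceil\log_2(3m^2\sqrt K)\rceil$. In each mixed part $U$ that is not a singleton, move all the weight to a label of $\supp\theta_U$ with the smallest $\varphi_{Uj}$. The plan becomes final, and $\Lambda$ does not increase. The vector $a(\pi)$ moves by at most $m\cdot2^{-r}m\DC\le\DC/(3\sqrt K)$. The violation is therefore at most $4\DC/(3\sqrt K)\le2\DC/\sqrt{K+1}$.
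\end{proof}

In cases (i) and (ii), the second stage accepts any finite convex combination of points of $X$ and preserves its constraint values exactly. It can therefore follow any faster first stage. Applying (i) to the combination \eqref{eq:exact}, and letting $\eta\to0$ and $\omega\to\omega(f)$, gives the following bound.

\begin{cor}\label{cor:gap}
Under Assumption~\ref{ass:1}, $p^*-v^*\le\rhom+2m\,\omega(f)$.
\end{cor}

\begin{remark}[Separable problems]\label{rem:sep}
If $f=\sum_if_i$, then $\omega=0$ and $\rhom\le m\max_i\rho(f_i)$, so case (ii) implies \eqref{eq:DA}. If the sets $X_i$ are themselves products, we may instead apply the theorem to their factors, listed one original block after another. The oracle, $v^*$ and $\DC$ are unchanged, and $\omega(f)\le\max_i\omega(f_i)$. For example, take
\[
f_i(u)=\sum_{t=1}^T4u_t(1-u_t)+\sum_{t=1}^{T-1}|u_{t+1}-u_t|\qquad\text{on }[0,1]^T,
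\]
with arbitrary constraints. The midpoint of $0$ and $\ones$ shows that $\rho(f_i)\ge T$, even for combinations of two points. So if $n\ge m$ and all constraints can be active, the bounds of \cite{AE,UB,BT,DA} are at least $mT$. With scalar blocks, each nonconvexity is at most $1$ and we can take $\omega=1$. Corollary~\ref{cor:gap} then gives $3m$, and the polynomial method (ii) gives $m+3m^2$, for every $T$.
\end{remark}

\section{Extension to general interaction hypergraphs}\label{sec:graphs}

Trees and grids have unbounded cutwidth, and for them it is better to split along separators. Let $f$ have the form \eqref{eq:hyper}, with $n\ge2$. A \emph{balanced split} of a set $U\subset[n]$ with $|U|\ge2$ divides it into two sides of size at most $2|U|/3$. Its cost is the total weight of the hyperedges contained in $U$ that meet both sides. Let $\bal(U)$ be the least such cost, and define
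\[
\beta_m(\HH)=\max\Big\{\sum_l\bal(U_l)\ \Big|\ \text{at most $m$ disjoint sets $U_l$ of size at least }2\Big\}.
\]

\begin{thm}\label{thm:sep}
Suppose that Assumption~\ref{ass:1} holds, that $v^*$ is known, and that we are given a rule producing a balanced split of each $U$, with cost $c(U)$. With $K$ oracle calls and polynomial further work, one can construct $\bar x\in X$ with
\[
f(\bar x)\le v^*+\frac{\DC}{\sqrt K}+\rhom+W,\qquad\norm{A\bar x-b}_+\le\frac{\DC}{\sqrt K},
\]
where $W$ is bounded as follows.
\begin{enumerate}
\item[(a)] If $c(U)=\bal(U)$ for all $U$, then $W\le\beta_m(\HH)\log_{3/2}n$.
\item[(b)] If $c(U)\le s$ for all $U$, then $W=O(sm\log(2+n/m))$.
\item[(c)] If $c(U)\le s|U|^\gamma$ for all $U$, with a fixed $0<\gamma<1$, then $W=O(sm^{1-\gamma}n^\gamma)$.
\end{enumerate}
The same bounds on $W$ hold for $p^*-v^*-\rhom$.
\end{thm}
\begin{proof}
Replace the definition of $\varphi_{ij}$ in \eqref{eq:phi} by
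\[
\varphi_{ij}=f_i(y_i^j)+\sum_{e:\,\min e=i}g_e(y^j_e).
\]
We still have $\sum_i\varphi_{ij}=f(y^j)$, so \eqref{eq:pi0} holds. If a labeling $\sigma$ is constant on the parts of $\PP$, then $f(y^\sigma)$ exceeds $\sum_i\varphi_{i\sigma(i)}$ by at most the total weight of the hyperedges that lie in no single part.

Start from $\pi_0$. In round $r=0,1,\dots$, split by the given rule every mixed part that is not a singleton and has size greater than $(2/3)^{r+1}n$. Then apply Lemma~\ref{lem:trim}. By induction, at the start of round $r$ every mixed part is a singleton or has size at most $(2/3)^rn$. The plan is final once $(2/3)^rn<2$, which takes at most $\log_{3/2}n$ rounds.

Let $W$ be the total cost of the splits performed. A hyperedge that lies in no final part is counted at the first split that divides it. Hence $\E f(y^\sigma)\le\varphi(\pi_0)+W$, and the first inequality of Lemma~\ref{lem:final} gives the two estimates.

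Round $r$ splits at most $\min\{m,(3/2)^{r+1}\}$ disjoint sets, each of size at most $(2/3)^rn$. This proves (a). In (b), the rounds with $(3/2)^{r+1}\le m$ cost $O(sm)$ together. There are $O(\log(2+n/m))$ other rounds, and each costs at most $sm$. In (c),
\[
W\le s\sum_{r\ge0}\min\{m,(3/2)^{r+1}\}\big((2/3)^rn\big)^\gamma .
\]
The terms grow geometrically until $(3/2)^{r+1}$ reaches $m$, and they decay geometrically afterwards. For the last statement, start from \eqref{eq:exact}.
\end{proof}

Consider graphs of bounded degree with unit weights. A set of $t$ vertices whose removal leaves components of size at most $2|U|/3$ gives a balanced split of cost $O(t)$. Hence (b) applies to trees and to graphs of bounded treewidth. By the planar separator theorem \cite{LT}, (c) applies to planar graphs, with $W=O(\sqrt{mn})$.

\section{Lower bounds}\label{sec:lower}

All our examples come from one construction. Let $X=[0,1]^n$. For $x\in X$, let $S_x$ be the random set that contains each $i$ independently with probability $x_i$. A set \emph{cuts} $e$ if it contains some but not all of the elements of $e$. Choose a subfamily $\HH'\subset\HH$ and a number $\rho\ge0$, and put
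\[
f_0(x)=\rho\,\big|\{i\mid0<x_i<1\}\big|+\sum_{e\in\HH'}w_e\Pr(S_x\text{ cuts }e).
\]
This function is lower semicontinuous and has the form \eqref{eq:hyper}. The sum over $e$ is affine in each coordinate, so $\rho_i\le\rho$. For disjoint sets $U_1,\dots,U_m$, possibly empty, and numbers $b_1,\dots,b_m$, let
\[
F=\Big\{x\in X\ \Big|\ \sum_{i\in U_l}x_i=b_l\text{ for all }l\Big\}.
\]

\begin{lem}\label{lem:test}
Suppose that some $x^\circ\in F$ is constant on every $e\in\HH'$. For each $\varepsilon>0$, there is an instance of \eqref{P} with $m$ constraints, whose objective is $f_0$ plus a linear function, such that $p^*-v^*\ge\min_Ff_0-\varepsilon$.
\end{lem}
\begin{proof}
Let $(Ax)_l=\sum_{i\in U_l}x_i$ and $f=f_0-M\ones^\top Ax$, with $M>0$. The point $x^\circ$ is the average, over $t\in(0,1)$, of the indicator vectors of the sets $\{i\mid x_i^\circ>t\}$. The function $f_0$ vanishes at these vectors, so $v^*\le-M\ones^\top b$. Hence
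\[
p^*-v^*\ge\min\{f_0(x)+M\ones^\top(b-Ax)\mid x\in X,\ Ax\le b\}.
\]
A minimizer $x_M$ satisfies $0\le\ones^\top(b-Ax_M)\le f_0(x^\circ)/M$, so its limit points as $M\to\infty$ lie in $F$. By lower semicontinuity, the lower limit of the right-hand side is at least $\min_Ff_0$.
\end{proof}

Adding a linear function changes neither $\rho_i$ nor $\omega(f)$, and it leaves the terms $g_e$ unchanged.

\subsection{Chains}

\begin{thm}\label{thm:sharp}
Let $m\ge1$, $\rho\ge0$, $\omega\ge0$ and $\varepsilon>0$. There is an instance of \eqref{P} with $\rho_i\le\rho$ for all $i$ and $\omega(f)\le\omega$ such that
\[
p^*-v^*\ge m\rho+2(m-1)\omega-\varepsilon .
\]
\end{thm}
\begin{proof}
Let $\HH'=\HH$ be a path with edge weights $\omega$, which visits $i_1,U_1,i_2,U_2,\dots,U_{m-1},i_m$ in this order. Here each $i_l$ is a single vertex and each $U_l$ is a segment of $L$ vertices. Let $U_m=\{i_1,\dots,i_m\}$. For an integer $t\ge1$, let $\vartheta=(t+\frac12)/L$, with $L$ so large that $m\vartheta<1$. Set $b_l=\vartheta|U_l|$ and $x^\circ=\vartheta\ones$.

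Let $x\in F$. No $b_l$ is an integer, so $x$ has at least $m$ coordinates in $(0,1)$. For $l<m$, the set $S_x$ misses $U_l$ with probability at most $e^{-t}$. It meets $U_m$ with probability at most $m\vartheta$. If none of these events occurs, it cuts at least $2(m-1)$ edges. Therefore
\[
f_0(x)\ge m\rho+2(m-1)\omega\,(1-me^{-t}-m\vartheta).
\]
Take $t$ large, then $L$ large, and apply Lemma~\ref{lem:test}.
\end{proof}

\subsection{General hypergraphs}
Let $\Gamma_m(\HH)$ be the supremum of $p^*-v^*$ over the instances of \eqref{P} that have $m$ constraints, satisfy Assumption~\ref{ass:1} and \eqref{eq:hyper}, and have $\rho_i=0$ for all $i$. This is the gap caused by the interactions alone. From now on we take $\rho=0$ in $f_0$.

\begin{thm}\label{thm:general}
There is an absolute constant $c_0>0$ such that every weighted hypergraph on $n\ge2$ vertices satisfies
\[
c_0\,\beta_m(\HH)\le\Gamma_m(\HH)\le\beta_m(\HH)\log_{3/2}n .
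\]
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:sep}(a). For the lower bound, let the sets $U_l$ attain $\beta_m(\HH)$. Let $\HH'$ consist of the hyperedges contained in one of them, and set $b_l=|U_l|/2$ and $x^\circ=\ones/2$. By Lemma~\ref{lem:test}, it suffices to show that for every $x\in F$, the set $S_x$ induces a balanced split of $U_l$ with probability at least $c_0$.

Let $t=|U_l|\ge2$ and $N=|S_x\cap U_l|$. Then $N$ has mean $t/2$ and variance at most $t/4$. If $t\ge18$, Chebyshev's inequality gives $\Pr(|N-t/2|\le t/6)\ge1/2$. For smaller $t$, note that the possible values of $N$ are consecutive integers. They must include $\lfloor t/2\rfloor$, which gives a balanced split. The probability is thus positive and continuous on the compact set $\{u\in[0,1]^t\mid\sum_iu_i=t/2\}$, so it has a positive minimum for each of these finitely many $t$.
\end{proof}

The logarithm cannot be removed, since $\beta_m=O(m)$ on binary trees while the following holds. A complete binary tree of height $h$ has $2^h$ leaves.

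\begin{prop}\label{prop:tree}
Let $h$ exceed an absolute constant. If a graph $G$ with unit weights contains $m$ vertex-disjoint subdivisions of the complete binary tree of height $h$, then $\Gamma_m(G)\ge m\lfloor h/10\rfloor/2$.
\end{prop}
\begin{proof}
Let $\HH'$ be the set of edges of these trees, and let $U_l$ be the set of leaves of the $l$-th tree. Set every $b_l$ equal to the integer $b^\circ$ of Lemma~\ref{lem:count}, and let $x^\circ=2^{-h}b^\circ\ones$.

Fix $x\in F$ and one of the trees. Let $k$ be the number of its edges cut by $S_x$, and let $N=|S_x\cap U_l|$. The edge joining a leaf $i$ to its neighbour $i'$ is cut with probability $x_i(1-x_{i'})+x_{i'}(1-x_i)\ge x_i(1-x_i)$. Hence
\[
\E|N-b^\circ|\le\E(N-b^\circ)^2=\sum_{i\in U_l}x_i(1-x_i)\le\E k ,
\]
where the first inequality holds because $N-b^\circ$ is an integer. Lemma~\ref{lem:count} gives $k+|N-b^\circ|\ge\lfloor h/10\rfloor$, so $\E k\ge\lfloor h/10\rfloor/2$. Sum over the trees and apply Lemma~\ref{lem:test}.
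\end{proof}

\begin{cor}
With unit weights and $n/m$ larger than an absolute constant, $\Gamma_m=\Theta(m\log(n/m))$ for the complete binary tree on $n$ vertices, and $\Gamma_m=\Theta(\sqrt{mn})$ for the square grid on $n$ vertices.
\end{cor}
\begin{proof}
The upper bounds are Theorem~\ref{thm:sep}(b) and (c). The tree contains $m$ disjoint complete subtrees of height $\log_2(n/m)-O(1)$, so Proposition~\ref{prop:tree} applies. The grid contains $m$ disjoint subgrids of side $k=\Omega(\sqrt{n/m})$. If a balanced split of such a subgrid divides fewer than $k/3$ rows, then each side contains a whole row, and all $k$ columns are divided. So its cost is always at least $k/3$, and Theorem~\ref{thm:general} applies.
\end{proof}

Our last result shows that, among conditions on the interaction graph, bounded cutwidth is exactly what a bound of Shapley-Folkman type requires.

\begin{thm}
For a class $\mathcal G$ of graphs with unit weights, the following are equivalent.
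\begin{enumerate}
\item[(a)] The graphs of $\mathcal G$ have bounded cutwidth.
\item[(b)] There is a constant $c$ such that $p^*-v^*\le\rhom+cm$ for every $m$ and every instance satisfying Assumption~\ref{ass:1} and \eqref{eq:hyper} with a graph in $\mathcal G$.
\item[(c)] $\sup_{G\in\mathcal G}\Gamma_1(G)<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
Corollary~\ref{cor:gap}, applied in an optimal order, shows that (a) implies (b). Clearly (b) implies (c).

Assume (c). A set formed by a vertex and $t\ge1$ of its neighbours has $\bal\ge t/3$. By Theorem~\ref{thm:general}, the degrees in $\mathcal G$ are therefore bounded by some $\Delta$. By Proposition~\ref{prop:tree}, there is an $h$ such that no graph of $\mathcal G$ contains a subdivision of the complete binary tree of height $h$. This tree has maximum degree three, so it is also excluded as a minor.

Graphs that exclude a fixed forest as a minor have bounded pathwidth \cite{RS}, say at most $k$. A graph of pathwidth at most $k$ has a vertex order in which every prefix contains at most $k$ vertices with a neighbour outside the prefix \cite{Ki}. In this order, at most $k\Delta$ edges leave any prefix. This proves (a).
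\end{proof}

\appendix
\section{Technical lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:slide}]
Suppose that the list has more than $m$ fractional jumps. The totals $a$ and $\varphi$ are affine functions of the positions of these jumps, as long as no jump reaches an integer or another jump of the same coloring. Some nonzero direction of motion leaves $a$ unchanged, and we choose its sign so that $\varphi$ does not increase. Move in this direction until the first such event. Jumps that meet either merge or cancel, and a jump that reaches an end of its domain disappears. So $J$ does not increase, and the number of fractional jumps decreases. Repeat until at most $m$ remain.
\end{proof}

\begin{lem}\label{lem:count}
For $h$ larger than an absolute constant, there is an integer $b^\circ\in[0,2^h]$ with the following property. In any subdivision of the complete binary tree of height $h$, if a set of vertices cuts $k$ edges and contains $N$ leaves, then $k+|N-b^\circ|\ge\lfloor h/10\rfloor$.
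\end{lem}
\begin{proof}
Let $r=\lfloor h/10\rfloor$. The indicator of a leaf equals the indicator of the root plus the changes $\pm1$ along the cut edges above that leaf. The number of leaves below any edge is a power of two. Summing over the leaves shows that $N$ is a sum of $k+1$ elements of $\{0,\pm1,\pm2,\pm4,\dots,\pm2^h\}$.

If $k+|N-b^\circ|<r$, then $b^\circ$ is within distance $r-1$ of a sum of $r$ such elements. The number of integers with this property is at most
\[
(2r-1)\binom{2h+2+r}{r}\le(2r-1)\Big(\frac{e(2h+2+r)}r\Big)^r=(21e)^{h/10+o(h)} .
\]
Since $21e<2^6$, this is less than $2^h$ for large $h$. Take for $b^\circ$ any other integer in $[0,2^h]$.
\end{proof}

\end{document}
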